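# How Many Gaussian Samples Is a Heavy-Tailed Sample Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) of superstatistical data $\mathbf X=A^{1/2}\mathbf G$ targets the covariance of the hidden Gaussian vector $\mathbf G$. We determine when Gaussian data can be regenerated from such observations. Given $n$ samples in dimension $d$, with unknown covariance and arbitrary scales, the task is to output $m$ independent Gaussian vectors with the same covariance, up to one common scalar. For $d\gtrsim n$ and $1\ll m\le(1-\varepsilon)n$, we prove that the smallest worst-case total variation error is
$$2\Phi\!\left(\frac{3m(d-n)_+}{2n^2}\right)-1+o(1).$$
Up to $d=n$, almost the whole sample can be converted, so every scale-invariant Gaussian procedure transfers at a vanishing relative cost in sample size. Once $d/n$ exceeds one, the error vanishes exactly when $m=o(n^2/d)$. The upper bound needs no moments and no structure on the covariance. The lower bound already holds for multivariate Cauchy data.

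## I. Introduction

Much of what is known about high-dimensional PCA was derived for Gaussian data, including detection thresholds, eigenvector limits and calibrated tests [2]. A standard heavy-tailed alternative is the model $\mathbf X=A^{1/2}\mathbf G$ with $\mathbf G\sim\mathcal N(0,\Sigma)$ and a random scale $A$. Sayde, Khater, Fahs and Abou-Faycal [1] showed that a logarithmic loss selects the leading eigenspace of $\Sigma$ in this model. They also proposed estimators of $\Sigma$ and evaluated them numerically. Their theorem identifies heavy-tailed PCA with Gaussian PCA at the population level. It leaves open how much is lost at the level of a sample.

Earlier work approaches this question one estimator at a time. In fixed dimension, Tyler's estimator [3] behaves asymptotically like a Wishart matrix with fewer degrees of freedom [11]. In high dimension, its condition number and spectrum were studied in [4], [5]. Franks and Moitra [6] obtained the Gaussian operator norm rate up to logarithms, and Lau and Ramachandran [7] removed the logarithms. Tyler's estimator does not exist for $d>n$. There, methods based on spatial signs or regularization give guarantees under conditions on $\Sigma$ [8]–[10].

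Le Cam's deficiency [12] compares two experiments for all bounded losses at once, by asking how accurately one can be simulated from the other. It also underlies sample amplification [13] and reductions between statistical models [14], [15]. To our knowledge, it has not been computed for heavy-tailed data with an unrestricted covariance.

### Our contributions

We compute this deficiency, including the constant, whenever $d$ is at least of order $n$.

- We prove that no method has asymptotic error below $2\Phi(3m(d-n)_+/2n^2)-1$, even if the data are known to be Cauchy or Student-$t$.
- We construct a method attaining this error for arbitrary scales and every $\Sigma$. Its weights extend Tyler's weights to $d\ge n$.
- For $n\le d=O(n)$, we show that every scale-invariant Gaussian guarantee holding with probability tending to one transfers at the cost of three samples. When $d/n\to\infty$, such a universal transfer is impossible at any constant-factor cost.

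Several tools are borrowed. The convex program for Tyler's weights appears in [5], and random rotations are used for reductions in [15]. Second moments and lognormal limits of Gaussian covariance mixtures are developed in [16], [18], [19]. The lower bound combines the Hunt–Stein argument [21] with a localized form of the van Trees inequality [23].

Section II collects the tools and Section III states the problem. Section IV gives the main theorem and proves the lower bound. Section V proves the upper bound, and Section VI concludes.

*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a vector $x$, $e^x$ is the diagonal matrix with entries $e^{x_i}$. A *frame* is a matrix with orthonormal columns. A random symmetric matrix is *invariant* if orthogonal conjugation preserves its law. The letter $Z$ denotes a matrix of independent standard Gaussians, $\Phi$ is their distribution function, and $\Psi(\sigma)=2\Phi(\sigma/2)-1$. Limits of random quantities are in probability.

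## II. Preliminaries

### A. The model

Let $\Sigma=SS^\top\succ0$, with $S$ lower triangular. The data matrix is
$$X=SZ\operatorname{diag}(A_1,\dots,A_n)^{1/2}\in\mathbb R^{d\times n}.\tag{1}$$
The scales $A_i>0$ may depend on each other and on $Z$. This covers the model of [1] and every centered elliptical law with nonsingular scatter and no atom at zero.

### B. Random subspaces and weights

Let $Q$ be Haar distributed on $O(n)$, and let $Q_k$ consist of its first $k$ rows. Put $P_k=Q_k^\top Q_k$, and let $g_k$ be the vector with entries $(P_k)_{ii}-k/n$.

**Lemma 1.** *If $k/n\to\kappa$ and $k'/n\to\kappa'$, where $0<\kappa\le\kappa'<1$, then*
$$\|g_k\|_\infty\to0,\qquad \langle g_k,g_{k'}\rangle\to2\kappa(1-\kappa'),$$
$$\big\|P_k\circ P_{k'}-\kappa\kappa'I-\kappa(1-\kappa')\mathbf 1\mathbf 1^\top/n\big\|\to0 .$$

*Proof.* For fixed $r$, the first $r$ columns of $Q$ have the law of $Z(Z^\top Z)^{-1/2}$, with $Z$ of size $n\times r$. By the central limit theorem, the $r\times r$ corners of $\sqrt n(P_k-\frac knI)$ and $\sqrt n(P_{k'}-\frac{k'}nI)$ converge jointly to centered Gaussian matrices. In the limit, different positions on or above the diagonal are independent. The two entries at one position have covariance $\kappa(1-\kappa')$, doubled on the diagonal. All moments converge, by concentration on the orthogonal group [22].

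Exchangeability now gives $\mathbb E\sum_i g_{k,i}^4\to0$. It also shows that $\langle g_k,g_{k'}\rangle$ has the stated limiting mean and vanishing variance.

Let $E$ be the off-diagonal part of the matrix in the last claim. In $\mathbb E\operatorname{tr}E^4$, each term with four distinct indices is $o(n^{-4})$. The other $O(n^3)$ terms are $O(n^{-4})$. Hence $\|E\|\to0$. The first claim handles the diagonal. ∎

Define
$$f_k^Q(x)=\log\det(Q_ke^xQ_k^\top)-\frac kn\sum_i x_i .$$
This function is unchanged when a constant is added to all $x_i$. Let $P_k(x)$ be the projector onto the row space of $Q_ke^{x/2}$. The gradient $g_k(x)$ of $f_k^Q$ has entries $P_k(x)_{ii}-k/n$. The Hessian is the graph Laplacian $I\circ P_k(x)-P_k(x)\circ P_k(x)$, so $f_k^Q$ is convex.

For $\|x\|_\infty\le1$ we have $\|P_k(x)-P_k\|=O(\|x\|_\infty)$. Since $\|M\circ M'\|\le\|M\|\|M'\|$, Lemma 1 yields
$$\big\|\nabla^2f_k^Q(x)-\kappa(1-\kappa)(I-\mathbf 1\mathbf 1^\top/n)\big\|=O(\|x\|_\infty)+o_P(1).\tag{2}$$

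**Lemma 2.** *Fix $L\ge2$, and let $k_l/n\to\kappa_l\in(0,1)$ for $1\le l<L$. With probability tending to one, $\sum_l f_{k_l}^Q$ has a unique minimizer $x\perp\mathbf 1$. In Euclidean norm,*
$$x=-\frac{\sum_l g_{k_l}}{\sum_l\kappa_l(1-\kappa_l)}+o_P(1).$$
*In particular $\|x\|_\infty\to0$, and $\|x\|^2$ tends to a constant. For $\kappa_l=l/L$, this constant is $s_L=6L^2/(L^2-1)$.*

*Proof.* Let $x^0$ be the displayed main term. Its norm is bounded in probability, and $\|x^0\|_\infty\to0$. By (2), the gradient at $x^0$ tends to zero. Also by (2), the Hessian on $\mathbf 1^\perp$ is bounded below on a ball of small fixed radius around $x^0$. Convexity gives the first claim.

For $\kappa_l=l/L$, the denominator is $(L^2-1)/(6L)$, and Lemma 1 gives $\|\sum_l g_{k_l}\|^2\to(L^2-1)/6$. ∎

### C. A triangular form

Split $\{1,\dots,n\}$ into consecutive blocks of sizes $b_1,\dots,b_L$, with partial sums $k_l$. Assume $k:=k_{L-1}\le d$. We write $M^{ll'}$ for a block of a matrix $M$, and $M_{[l]}$ for its leading $k_l\times k_l$ submatrix.

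Let $V$ be a $d\times n$ matrix whose first $k$ rows are linearly independent. Choose $Q$ uniformly among the orthogonal matrices whose first $k_l$ rows span the same space as those of $V$, for every $l<L$. Set $\mathcal T(V)=VQ^\top$. Since $S$ is lower triangular, $\mathcal T(SV)=S\mathcal T(V)$.

Put $N_l=b_l+b_{l+1}$ for $l<L$, and $N_L=d-k$.

**Lemma 3.** *For $V=Z$, the matrix $Q$ is Haar distributed and independent of $T=\mathcal T(Z)$. Let $\Lambda$ be invertible and block lower triangular, and put $\Omega=(\Lambda^\top\Lambda)^{-1}$. The density of $T\Lambda$ relative to the law of $T$ is*
$$\ell_\Omega(T)=\prod_{l\le L}(\det\Omega_{[l]})^{N_l/2}\exp\!\big(-\tfrac12\operatorname{tr}T(\Omega-I)T^\top\big).\tag{3}$$
*For $\Omega,\Omega'$ near $I$, with $\Delta_l=\Omega_{[l]}^{-1}-I$,*
$$\mathbb E[\ell_\Omega\ell_{\Omega'}]=\prod_{l\le L}\det(I-\Delta_l\Delta_l')^{-N_l/2}.\tag{4}$$

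*Proof.* The first claim follows from the right rotation invariance of $Z$. By Bartlett's decomposition, the blocks of $T$ are independent. Those above the diagonal vanish. For $l<L$, the block $T^{ll}$ has density proportional to $|\det T^{ll}|^{n-k_l}e^{-\|T^{ll}\|_F^2/2}$. All other entries are standard Gaussian.

The change of variables produces $|\det\Lambda^{jj}|$ with exponent
$$-(n-k_j)-(d-k_{j-1})=-\sum_{l\ge j}N_l.$$
Since $\det\Omega_{[l]}=\prod_{j\le l}|\det\Lambda^{jj}|^{-2}$, this gives (3). Every positive definite matrix arises as some $\Omega$, so $\ell_{\Omega+\Omega'-I}$ integrates to one. This gives (4). ∎

### D. A sphericity statistic

For a nonzero $p\times m$ matrix $V$ with rows $V_a$, define
$$t_1=\frac1p\sum_a\|V_a\|^2,\qquad t_2=\frac{\sum_{a\ne b}\langle V_a,V_b\rangle^2}{p(p-1)},\qquad U(V)=\frac p2\Big(\frac{mt_2}{t_1^2}-1\Big).$$
For a nonzero $\Gamma\succeq0$, put $\mu(\Gamma)=\|m\Gamma/\operatorname{tr}\Gamma-I\|_F^2$.

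**Lemma 4.** *Let the rows of $V$ be independent $\mathcal N(0,\Gamma)$, with $m\to\infty$ and $p\gtrsim m$. Suppose $p\mu(\Gamma)/2m\to\sigma$. Then $U\Rightarrow\mathcal N(\sigma,1)$ if $\sigma<\infty$, and $U\to\infty$ if $\sigma=\infty$.*

*Proof.* Normalize $\operatorname{tr}\Gamma=m$. We use [16, (8), (9) and Proposition 2], based on [17]. The statistic $t=t_2-2t_1+m$ has mean $\mu$ and variance
$$\frac{4\big((\operatorname{tr}\Gamma^2)^2+\operatorname{tr}\Gamma^4\big)}{p(p-1)}+\frac8p\operatorname{tr}\Gamma^2(\Gamma-I)^2 .$$
It is asymptotically normal if $\operatorname{tr}\Gamma^2\to\infty$ and $\operatorname{tr}\Gamma^4/(\operatorname{tr}\Gamma^2)^2\to0$.

If $\sigma<\infty$, then $\mu=O(1)$, these conditions hold, and the variance is $(4+o(1))m^2/p^2$. If $\sigma=\infty$, the variance is $o(\mu^2)$. To finish, note that $\operatorname{Var}t_1=2(m+\mu)/p$ and
$$U=\frac p{2m}\cdot\frac{m^2}{t_1^2}\Big(t-\frac{(t_1-m)^2}m\Big).\qquad∎$$

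## III. Problem Formulation

The overall scale of $\Sigma$ is not identifiable in (1), and it does not affect principal directions. We therefore compare matrices after the normalization $\overline Y=Y/\|Y\|_F$.

**Definition.** A *converter* is a randomized map from $X\in\mathbb R^{d\times n}$ to a nonzero $Y\in\mathbb R^{d\times m}$ that does not depend on $\Sigma$ or on the scales. With $Z_m$ a $d\times m$ standard Gaussian matrix, set
$$\delta(n,m,d)=\inf_{\text{converters}}\ \sup_{\Sigma,\,A}\ \mathrm{TV}\big(\overline Y,\overline{SZ_m}\big).$$

Consider any scale-invariant procedure designed for $m$ Gaussian samples. When it is applied to the output of a converter, its law changes by at most the converter's error. So does its risk under any loss with values in $[0,1]$, for every $\Sigma$.

The following heuristic predicts the answer. The nested row spaces of $X$ carry Fisher information about $n/6$ for each $\log A_i$. The best estimates of the $n$ log-scales therefore have total squared error $6$. Mixing $n$ samples into $m$ reduces this to $6m^2/n^2$. The last $d-n$ rows can measure the remaining error with standard deviation $2m/(d-n)$. The resulting signal-to-noise ratio is
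$$\sigma_n=\frac{3m(d-n)_+}{n^2}.$$

## IV. Main Results

**Theorem 1.** *Let $n,m\to\infty$, with $\limsup m/n<1$ and $\liminf d/n>0$. Then*
$$\delta(n,m,d)=\Psi(\sigma_n)+o(1)=2\Phi\!\left(\frac{3m(d-n)_+}{2n^2}\right)-1+o(1).$$

**Corollary 1.**

1. *If $0<\liminf d/n\le\limsup d/n\le1$, then $\delta\to0$ for some $m=(1-o(1))n$.*
2. *If $\liminf d/n>1$ and $1\ll m\le n$, then $\delta\to0$ if and only if $m=o(n^2/d)$.*
3. *If $n\le d=O(n)$, some converter with $m=n-3$ has the following property. For all sequences of covariances and scales, events whose probability vanishes under $\overline{SZ_m}$ also have vanishing probability under $\overline Y$. If $d/n\to\infty$, no converter with $n\lesssim m\le n$ has this property.*

The upper bound and the corollary are proved in Section V. We now prove the lower bound in a stronger form.

**Theorem 2.** *Let $y_i=\log A_i$ be i.i.d. and independent of $Z$, with a known density $e^{-h}$. Assume $h\in C^2$ and $\mathbb E[h'(y_1)^2+|h''(y_1)|]<\infty$. If $1\ll m\le n$, every converter satisfies*
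$$\sup_\Sigma\mathrm{TV}\big(\overline Y,\overline{SZ_m}\big)\ge\Psi(\sigma_n)-o(1).$$

For Student-$t$ data with $\nu$ degrees of freedom, $h(y)=\frac\nu2(y+e^{-y})$ up to a constant, so the hypothesis holds. The Cauchy case is $\nu=1$.

*Proof.* Passing to a subsequence, assume $\sigma_n\to\sigma\in(0,\infty]$. Then $p=d-n\gtrsim n$. Fix a finite $\sigma'\in(0,\sigma)$.

Consider the following test on the last $p$ rows of $S^{-1}Y$. It rejects if these rows vanish, if $U>\sigma'/2$, or if one row carries more than half of their squared norm. For Gaussian data, the rejection probability tends to $1-\Phi(\sigma'/2)$. It suffices to find a prior on $S$ under which the converter's output is rejected with probability at least $\Phi(\sigma'/2)-o(1)$. We do this in three steps.

**Reduction to linear combinations of the samples.** Split $Z$ into its first $n$ rows $Z_1$ and the remaining rows $Z_2$. Write $Z_1e^{y/2}=T_1\tilde Q$, where $\tilde Q$ is orthogonal and $T_1$ is lower triangular with positive diagonal. Let $D$ be an independent $p\times p$ diagonal matrix whose log-entries are i.i.d. uniform on $[-w,w]$. Then
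$$X=SG\binom{\tilde Q}{0},\qquad G=\begin{pmatrix}T_1&0\\Z_2e^{y/2}\tilde Q^\top&D\end{pmatrix}.$$

The lower triangular matrices with positive diagonal form a solvable, hence amenable, group. So there is a sequence of priors along which $\mathrm{TV}(Sg,S)\to0$ for every group element $g$ [21]. For fixed $n$ and $w$, dominated convergence gives a prior under which $SG$ is independent of $(Z,y,D)$, up to total variation $1/n$. We work under the exactly independent law.

Write $(SG)^{-1}Y=\binom{Y_1}{Y_2}$ and $C=\tilde Q^\top Y_1$. Given $\tilde Q$, the pair $(C,Y_2)$ is independent of $(Z,y,D)$. The tested rows are
$$Z_2e^{y/2}C+DY_2.$$

Condition on everything except $D$, and let $w\to\infty$. With probability tending to one, uniformly in the conditioning, the log-norms of the nonzero rows of $DY_2$ are at distance at least $\sqrt w$ from each other and from $\log\|Z_2e^{y/2}C\|_F$. Then either one row dominates and the test rejects, or $DY_2$ is negligible relative to $Z_2e^{y/2}C$.

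The statistic $U$ is uniformly continuous on the unit sphere. Choosing $w$ large, and then the prior, makes the rejection probability at least
$$\mathbb P\big(U(Z_2e^{y/2}C)>\sigma'/2+1/n\big)-o(1).$$
The case $C=0$ falls under the first alternative, so there we may replace $C$ by any fixed nonzero matrix.

The matrix $Z_2$ is independent of $\Gamma=C^\top e^yC$. By Lemma 4, it remains to prove that for every small $\varepsilon>0$,
$$\mathbb P\big(\mu(\Gamma)\le(6-2\varepsilon)m^2/n^2\big)\to0.\tag{5}$$

**Information about the scales.** Given $y$, the density of $Z_1e^{y/2}$ relative to the standard Gaussian law is
$$(\det\Omega)^{n/2}\exp\!\big(-\tfrac12\operatorname{tr}T_1(\Omega-I)T_1^\top\big),\qquad\Omega=\tilde Qe^{-y}\tilde Q^\top .$$
Integrate out $T_1$, using (3) with blocks of size one. This shows that $\tilde Q$ has density $\exp(-\sum_{k<n}f_k^{\tilde Q}(-y))$ relative to Haar measure.

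Let $\psi$ be minus the gradient of the log posterior density of $y$ given $(\tilde Q,C)$. The nested row spaces of $\tilde Qe^{-y/2}$ are those of $Z_1$. Hence, at the true $y$,
$$\nabla\psi=\sum_{k<n}\nabla^2f_k^Q(0)+\operatorname{diag}(h''(y_i)),$$
where $Q$ is Haar distributed. We have $\int_0^1\kappa(1-\kappa)\,d\kappa=1/6$ and $\mathbb E\max_i|h''(y_i)|=o(n)$. So (2) and bounded convergence give
$$\mathbb E\big(\|\nabla\psi\|-n/6\big)_+=o(n).\tag{6}$$

**A localized information inequality.** Let $u_i$ be unit vectors along the rows of $C$, chosen arbitrarily for zero rows. Write
$$m\Gamma/\operatorname{tr}\Gamma=I+E=\sum_i\alpha_i(y)u_iu_i^\top,\qquad \sum_i\alpha_i=m,\qquad\mu=\|E\|_F^2 .$$
Differentiation in $y_i$ gives
$$\partial_iE=\alpha_i\big(u_iu_i^\top-(I+E)/m\big),\qquad\partial_i\mu=2\alpha_i(u_i^\top Eu_i-\mu/m).$$

Let $-\hat y$ minimize $f^{\tilde Q}_{\lfloor n/2\rfloor}$, taking $\hat y=0$ if there is no minimizer. By Lemma 2, $y-\hat y$ is within $o_P(1)$ of a constant vector in the maximum norm. Thus $\hat\alpha_i:=\alpha_i(\hat y)=(1+o_P(1))\alpha_i$, uniformly in $i$. Define
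$$\beta_i=\min(\hat\alpha_i,m/n),\qquad \mathcal B=\sum_i\beta_i^2\le m^2/n,\qquad\mathcal Mz=\sum_iz_i\beta_iu_iu_i^\top .$$
These depend only on $(\tilde Q,C)$. For $a\ge0$ and $b=\min(a,1)$, we have $ab\ge a-1+(1+b^2)/2$. Rescaling and summing gives
$$\sum_i\hat\alpha_i\beta_i\ge\tfrac12(m^2/n+\mathcal B).\tag{7}$$

Let $\phi\in[0,1]$ be a fixed smooth function of $n^2\mu/m^2$, equal to one up to $6-2\varepsilon$ and to zero beyond $6-\varepsilon$. On its support, $\|I+E\|\le4$. Hence every symmetric $F$ satisfies
$$\sum_i\alpha_i\beta_i(u_i^\top Fu_i)^2\le\frac mn\operatorname{tr}F^2(I+E)\le\frac{4m}n\|F\|_F^2 .$$
Together with the formula for $\partial_i\mu$, this gives $\|\mathcal M\nabla\mu\|_F=O(m^2/n^2)$ on the support. Therefore $\|\mathcal M\nabla\phi\|_F=O(1)$.

We now integrate by parts twice under the posterior. The hypotheses on $h$ make all terms integrable. First, by (7) and $m\to\infty$,
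$$\begin{aligned}
\mathbb E[\phi^2\langle E,\mathcal M\psi\rangle]
&=\mathbb E\Big[\phi^2\sum_i\beta_iu_i^\top(\partial_iE)u_i\Big]+2\mathbb E[\phi\langle E,\mathcal M\nabla\phi\rangle]\\
&\ge\tfrac12\mathbb E[\phi^2(m^2/n+\mathcal B)]-o(m^2/n).
\end{aligned}\tag{8}$$
Second,
$$\mathbb E[\phi^2\|\mathcal M\psi\|_F^2]=\mathbb E[\phi^2\operatorname{tr}(\mathcal M\nabla\psi\mathcal M^*)]+2\mathbb E[\phi\langle\mathcal M\psi,\mathcal M\nabla\phi\rangle].$$
The last term is at most a constant times the square root of the left side. Since $\operatorname{tr}\mathcal M\mathcal M^*=\mathcal B$, (6) gives
$$\mathbb E[\phi^2\|\mathcal M\psi\|_F^2]\le\frac n6\mathbb E[\phi^2\mathcal B]+o(m^2).\tag{9}$$

Insert (8) and (9) into the inequality $\langle E,\mathcal M\psi\rangle\le\frac n{12}\mu+\frac3n\|\mathcal M\psi\|_F^2$. The terms containing $\mathcal B$ cancel, leaving
$$\tfrac12\,\mathbb E\phi^2\le\tfrac{6-\varepsilon}{12}\,\mathbb E\phi^2+o(1).$$
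Hence $\mathbb E\phi^2\to0$, which proves (5). ∎

## V. Methods

The converter uses three operations. It reweights and mixes the samples, it makes the last rows independent of the leading ones, and it repairs the law of the leading rows. Each operation multiplies the data on the right. Once the scales have been removed, the multipliers depend only on nested row spaces and independent randomness. We may then analyze them with $S=I$.

### A. Comparing mixtures

Fix a bounded number of blocks, with each $b_l/n$ tending to a positive limit. Call a sequence of symmetric matrices *bounded* if its Frobenius norms and the traces of its diagonal blocks are bounded. Smaller matrices are padded with zeros. The index $j$ below ranges over a fixed finite set.

**Lemma 5.** *Let $M_j,D_j$ be bounded, with $\|M_j\|\|D_j\|\to0$, and let $N_j\gtrsim n$. For $R$ Haar distributed on $\prod_lO(b_l)$, put*
$$\mathcal Z=\prod_j\det\Big(I-\frac n{N_j}M_jRD_jR^\top\Big)^{-N_j/2}.$$
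*Then $\mathbb E\mathcal Z^2=O(1)$, and $\log\mathbb E\mathcal Z$ equals*
$$\sum_{j,l}\frac n{2b_l}\operatorname{tr}M_j^{ll}\operatorname{tr}D_j^{ll}+\sum_{j,j',l,l'}\frac{n^2}{4b_lb_{l'}}\langle M_j^{ll'},M_{j'}^{ll'}\rangle\langle D_j^{ll'},D_{j'}^{ll'}\rangle+o(1).\tag{10}$$

*Proof.* Set $F_j=\frac n{N_j}M_jRD_jR^\top$ and
$$\xi=n\sum_j\operatorname{tr}(M_jRD_jR^\top),\qquad\zeta=n\sum_j\operatorname{tr}(M_j^2RD_j^2R^\top).$$
We have $\|F_j\|\to0$ and $N_j\|F_j\|_F^2=O(\zeta)$. Expanding the logarithm gives
$$\log\mathcal Z=\xi/2+\tfrac14\sum_jN_j\operatorname{tr}F_j^2+o(\zeta)=\xi/2+O(\zeta).$$

**Moments.** The Weingarten formula [20] writes the mean of a product of $2r$ entries of a Haar matrix in $O(b)$ as $\sum\mathrm{Wg}(\pi,\pi')$. The sum runs over pairings $\pi$ matching equal row indices and pairings $\pi'$ matching equal column indices. For fixed $r$, $b^r\mathrm{Wg}(\pi,\pi')\to\mathbf 1_{\pi=\pi'}$.

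After summation over the indices, each term becomes a product of traces of products of blocks. All these traces are bounded. It follows that $\mathbb E\zeta=O(1)$ and $\mathbb E(N_j\operatorname{tr}F_j^2)^2=O(N_j^{-2})$. Moreover, each moment of $\xi$ changes by $o(1)$ if the blocks of $R$ are replaced by matrices $G_l$ with independent $\mathcal N(0,1/b_l)$ entries.

This replacement gives a quadratic form in standard Gaussians, with coefficient blocks
$$\frac n{\sqrt{b_lb_{l'}}}\sum_jM_j^{ll'}\otimes D_j^{ll'}.$$
Its operator norm tends to zero, so its cumulants of order three and higher tend to zero. Half its mean plus one eighth of its variance is (10).

**Uniform integrability.** Write the polar decomposition $G_l=R_lH_l$, whose factors are independent. By invariance, $\mathbb EH_l=a_lI$, and $\mathbb E[H_lDH_l]=a_l'D$ for traceless symmetric $D$. By the quarter-circle law, $a_l^2$ and $a_l'$ tend to $(8/3\pi)^2$.

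Divide the off-diagonal blocks of $D_j$ by $a_la_{l'}$. Replace its diagonal blocks by their traceless parts divided by $a_l'$. The resulting Gaussian quadratic form $q$ is centered and satisfies $\mathbb E[q\mid R]=\xi-\mathbb E\xi$. Its coefficient matrix has bounded Frobenius norm and vanishing operator norm. Jensen's inequality therefore bounds $\mathbb Ee^{t\xi}$ for each fixed $t$ and large $n$. The same argument applies to $\zeta$. Thus $\mathbb E\mathcal Z^2=O(1)$, and (10) follows. ∎

Call a random tuple $\Delta=(\Delta_j)$ *diffuse* if it has the following three properties:

- its law is preserved by simultaneous conjugation by $\prod_lO(b_l)$;
- $\|\Delta_j\|\to0$ for every $j$;
- all $\operatorname{tr}\Delta_j^{ll}$ and $\langle\Delta_j^{ll'},\Delta_{j'}^{ll'}\rangle$ tend to constants.

These constants form its *profile*.

**Lemma 6.** *Consider likelihood ratios that satisfy, for small parameters,*
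$$\mathbb E[\ell_\Delta\ell_{\Delta'}]=\prod_j\det(I-\Pi_j\Delta_j\Pi_j\Delta_j')^{-N_j/2},$$
*where the $\Pi_j$ are fixed projectors and $N_j\gtrsim n$. Take two diffuse parameters with the same profile. Suppose that for both, $M_j=(N_j/n)\Pi_j\Delta_j\Pi_j$ is bounded with probability tending to one. Then the total variation between the two mixtures tends to zero.*

*Proof.* Restrict each parameter to an event of probability $1-o(1)$ on which the $M_j$ are bounded and the convergences hold at a deterministic rate. Let $\ell$ and $\ell'$ be the resulting subprobability mixture densities.

Fix a retained value $\Delta$, and apply Lemma 5 to the orbits of $\Delta'$. The restriction involving $\Pi_j$ need not be invariant, but its effect is $o(1)$ because $\mathbb E\mathcal Z^2=O(1)$. Expression (10) depends on $\Delta'$ only through its profile. Hence $\mathbb E[\ell_\Delta(\ell-\ell')]\to0$, uniformly over retained $\Delta$. Averaging over each of the two laws and subtracting gives $\mathbb E(\ell-\ell')^2\to0$. ∎

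**Lemma 7.** *Let $\Delta$ be bounded, with $\|\Delta\|\to0$. Let $C$ be a uniform $n\times m$ frame, with $m\to\infty$. Put $\Pi=CC^\top$ and $M=\frac nm\Pi\Delta\Pi$.*

*(a) $M$ is bounded with probability tending to one. Moreover, $\|M\|$, $\|M\|_F-\|\Delta\|_F$ and $\operatorname{tr}M-\operatorname{tr}\Delta$ tend to zero.*

*(b) Suppose also that $\operatorname{tr}\Delta=0$, $\|\Delta\|_F^2\to s$, $p\gtrsim n$ and $spm/2n^2\to\sigma<\infty$. Given $C$, let $V$ have $p$ independent $\mathcal N(0,I+C^\top\Delta C)$ rows. Then $\mathrm{TV}(V,Z)\to\Psi(\sigma)$, and events with vanishing probability for $Z$ have vanishing probability for $V$.*

*Proof.* (a) By invariance, $\mathbb E[\Pi\Delta\Pi]=\alpha\Delta+\beta(\operatorname{tr}\Delta)I$, where
$$\beta=\mathbb E\Pi_{12}^2=\frac{m(n-m)}{n(n-1)(n+2)},\qquad\alpha=\frac mn-n\beta\sim\frac{m^2}{n^2}.$$
So the block traces of $M$ have bounded means, $\mathbb E\operatorname{tr}M=\operatorname{tr}\Delta$, and $\mathbb E\|M\|_F^2=\|\Delta\|_F^2+o(1)$.

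As functions on $SO(n)$, the block traces and $\|M\|_F$ have gradients $O(\frac nm\|\Delta\Pi\|_F)$. The Poincaré constant is $O(1/n)$ [22], and $\mathbb E\|\Delta\Pi\|_F^2=O(m/n)$. Their variances are therefore $O(1/m)$.

For a uniform unit vector $u$, Bernstein's inequality for quadratic forms gives
$$n|u^\top\Delta u|\le|\operatorname{tr}\Delta|+O(\sqrt t\,\|\Delta\|_F+t\|\Delta\|)$$
with probability at least $1-2e^{-t}$. Taking $t=3m$ and a $1/4$-net of size $9^m$ yields $\|M\|\to0$.

(b) By (a), the invariant matrix $D=\sqrt{p/m}\,C^\top\Delta C$ satisfies $\|D\|\to0$, $\operatorname{tr}D\to0$ and $\|D\|_F^2\to2\sigma$. Truncate as in Lemma 6. Lemma 5 in dimension $m$ then gives $\mathbb E\ell^2\to e^{\sigma^2}$ for the mixture density $\ell$. The claim about events follows from Cauchy–Schwarz.

Let $g\sim\mathcal N(0,1)$. For every bounded continuous $\varphi$, expanding the square and applying Lemma 4 gives
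$$\mathbb E(\ell-\varphi(U))^2\to\mathbb E\big(e^{\sigma g-\sigma^2/2}-\varphi(g)\big)^2 .$$
The right side can be made arbitrarily small. Hence $\frac12\mathbb E|\ell-1|\to\frac12\mathbb E|e^{\sigma g-\sigma^2/2}-1|=\Psi(\sigma)$. ∎

### B. Reweighting and mixing

Let $X_k$ consist of the first $k$ rows of $X$. Compute
$$w\in\arg\min_w\sum_{l<L}\Big[\log\det(X_{k_l}e^wX_{k_l}^\top)-\frac{k_l}n\sum_iw_i\Big].\tag{11}$$
For the single value $k_1=d<n$, this gives Tyler's weights [5].

Since $S$ is lower triangular, the objective equals $\sum_lf^Q_{k_l}(w+\log A)$ up to a constant, where $Q$ has the nested row spaces of $Z$. Consequently
$$Xe^{w/2}=c\,SZe^{x/2},\tag{12}$$
with $c>0$ and $x$ as in Lemma 2. The scales cancel exactly. The exceptional event in Lemma 2 depends only on $Z$, so it costs $o(1)$ uniformly in $\Sigma$ and $A$.

Apply $\mathcal T$ to $Ze^{x/2}$, and let $\tilde Q$ be the rotation it uses. The result is $T\Lambda$, where $\Lambda=Qe^{x/2}\tilde Q^\top$ is block lower triangular and independent of $T$. Its law is therefore a mixture of the laws (3), with $\Omega=\tilde Qe^{-x}\tilde Q^\top$.

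We compute the profile. Let $s=\lim\|x\|^2$, $v_i=e^{-x_i}-1$ and $E=\Omega-I$. Then $\|E\|\to0$, and $\sum_iv_i$ converges. By Lemma 1, the leading $k_l\times k_{l'}$ submatrix of $E$ has squared Frobenius norm
$$v^\top\big(P_{k_l}(x)\circ P_{k_{l'}}(x)\big)v\to\kappa_l\kappa_{l'}s.\tag{13}$$
By (2),
$$\operatorname{tr}E_{[l]}=\kappa_l\sum_iv_i-\langle x,g_{k_l}\rangle-\kappa_l(1-\kappa_l)s+o_P(1),\tag{14}$$
which converges by Lemmas 1 and 2. Finally, $\Delta_l=-E_{[l]}+E_{[l]}^2+o_P(1)$ in trace norm. So $(\Delta_l)$ is diffuse, and (13) and (14) determine its profile.

Multiplying the $l$th block of columns by $1+c_l/n$ shifts $\operatorname{tr}E^{ll}$ by $-2c_lb_l/n+o_P(1)$ and preserves (13). We can therefore prescribe the limiting block traces.

**Proposition 1.** *Let $2L$ divide $n$, and put $k_l=ln/L$ and $p=d-k_{L-1}$. Suppose $p\gtrsim n$, $1\ll m\le n$ and $pm=O(n^2)$. Define $x^\star$ by $e^{x_i^\star}=1+(-1)^i\sqrt{s_L/n}$. There is a converter whose output, up to a positive scalar, is within total variation $o(1)$ of*
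$$SZe^{x^\star/2}C,$$
*where $C$ is an independent uniform $n\times m$ frame. The error is uniform in $\Sigma$ and $A$.*

*Proof.* The computation above also applies to the deterministic vector $x^\star$. In that case $\langle x^\star,g_k\rangle\to0$, because the entries of $g_k$ are exchangeable and sum to zero. The limits (13) agree for $x$ and $x^\star$. Rescale the column blocks of $\mathcal T(Xe^{w/2})$ so that the limits (14) agree too. Then multiply by $C$ and output the result.

To compare the two cases, condition on $C$. Reveal the first $k_{L-1}$ rows before multiplication by $C$, and the last $p$ rows after it. By (4), this family has the form required in Lemma 6, with $\Pi_L=CC^\top$ and $\Pi_l=I$ for $l<L$. The matrix
$$M_L=\frac{pm}{n^2}\cdot\frac nm\,\Pi_L\Delta_L\Pi_L$$
is bounded with probability tending to one, by Lemma 7(a). So the two laws are within $o(1)$. Finally, $\mathcal T(Ze^{x^\star/2})C$ has the law of $Ze^{x^\star/2}C$. ∎

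For $d\ge n$, this already gives error $\Psi(s_Lmd/2n^2)+o(1)$. The next two subsections improve $d$ to $d-k_{L-1}$.

### C. Repairing the leading rows

For independent invariant positive definite $k\times k$ matrices, put $B_1*B_2=B_1^{1/2}B_2B_1^{1/2}$. Any square root of $B_1$ gives the same law, so $*$ is associative on laws. It is commutative because both orders give invariant matrices with the same spectrum. It also contracts total variation.

Let $W_j$ be a standard $k\times k$ Wishart matrix with $j$ degrees of freedom. Deleting one of $j>k$ Gaussian samples gives
$$W_{j-1}\overset{d}{=}W_j*B_j,\qquad B_j=I-\theta_juu^\top .\tag{15}$$
Here $u$ is a uniform unit vector, and $\theta_j\sim\mathrm{Beta}(k/2,(j-k)/2)$ is the leverage of the deleted sample. We show that changing a bounded number of these deletion steps cancels any diffuse error to any prescribed accuracy.

**Proposition 2.** *Let $k/n\to\kappa\in(0,1)$, and let $\Delta$ be a $k\times k$ diffuse matrix with one block. Fix $\varepsilon>0$, an integer $K\ge0$, and $0<\eta<1-\sqrt\kappa$. Put $n_1=\lfloor(1-\eta)n\rfloor$. There is an invariant random matrix $0\prec B\preceq I$ such that $\operatorname{rank}(I-B)\le n-n_1-K$ and*
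$$\limsup\mathrm{TV}\big((I+\Delta)*W_n*B,\;W_{n_1}\big)\le\varepsilon .$$

*Proof.* We first describe the relevant mixtures by vectors in a Hilbert space, and then choose the deletion steps.

**Signatures.** Give real sequences the inner product $\langle q,q'\rangle=\sum_{j\ge1}q_jq_j'/(2j\kappa^j)$. A finite list $\theta$ of numbers in $(0,\sqrt\kappa)$ has *signature*
$$q=\sum_a\pi(\theta_a),\qquad\pi(t)=((-t)^j)_{j\ge1}.$$
Let $\mathsf P_q$ be the law of $(I-\Theta)*W_n$, where $\Theta$ is invariant with nonzero eigenvalues $\theta_a$. The signature of $\Delta$ is $q_\Delta=(\lim\operatorname{tr}\Delta,\lim\|\Delta\|_F^2,0,\dots)$, and $\mathsf P_{q_\Delta}$ is the law of $(I+\Delta)*W_n$.

After truncating $\Delta$, the densities of these laws relative to $\mathsf P_0$ satisfy
$$\mathbb E[\ell_q\ell_{q'}]\to e^{\langle q,q'\rangle}.\tag{16}$$
If one signature is $q_\Delta$, this is Lemma 5. For two lists, padded with zeros to a common length $r$, the left side is
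$$\mathbb E\det\big(I-\operatorname{diag}(\theta)V\operatorname{diag}(\theta')V^\top\big)^{-n/2},$$
where $V$ is an $r\times r$ corner of a Haar matrix in $O(k)$. This corner has density proportional to $\det(I-VV^\top)^{(k-2r-1)/2}$ [22]. If $\bar\theta<\sqrt\kappa$ bounds both lists, the integrand is at most $\det(I-VV^\top)^{-n\bar\theta^2/2}$. Dominated convergence for $\sqrt kV$ gives the limit
$$\prod_{a,b}(1-\theta_a\theta_b'/\kappa)^{-1/2}=e^{\langle q,q'\rangle}.$$
The same kernel appears in [18] for positive spikes.

This argument also applies to convergent sequences of lists. Hence replacing such a sequence by its limit changes the mixture by $o(1)$.

**Approximating signatures.** For a formal combination $f=\sum_ic_i[q_i]$ and $t\in\{1,2\}$, set
$$|f|_t^2=\sum_{i,j}c_ic_je^{t\langle q_i,q_j\rangle}.$$
When the $q_i$ are signatures, let $\mathsf P_f=\sum_ic_i\mathsf P_{q_i}$. By (16), $\limsup\|\mathsf P_f\|_{L^1}\le|f|_1$.

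Define the shift $\tau_q[q']=[q+q']$. Cauchy–Schwarz for the exponential kernel gives
$$\big(e^{\langle q,q_i\rangle+\langle q,q_j\rangle}\big)_{ij}\preceq e^{\|q\|^2}\big(e^{\langle q_i,q_j\rangle}\big)_{ij}.$$
The Schur product theorem then yields
$$|\tau_qf|_1\le e^{\|q\|^2}|f|_2.\tag{17}$$

Combinations of list signatures approximate every $[q]$ in $|\cdot|_2$. Indeed, a vector orthogonal to all of them defines a convergent power series in $q_1,q_2,\dots$ that vanishes at every list signature. Its part of degree $N$ in $\theta$ is a polynomial in the first $N$ power sums. These are algebraically independent for lists of length at least $N$. So the series is zero.

**Choosing the steps.** Let $J=(\kappa,\kappa/(1-\eta))\subset(0,\sqrt\kappa)$. Consider the closed additive group generated by the differences $\pi(t')-\pi(t)$ with $t,t'\in J$. For every real $c$, it contains
$$c\pi'(t)=\lim_{N\to\infty}N\big(\pi(t+c/N)-\pi(t)\big).$$
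These derivatives span a dense subspace, because $t\mapsto\langle q,\pi(t)\rangle$ is analytic and is constant only for $q=0$. So the group is the whole space.

We can therefore find lists $\theta^+$ and $\theta^-$ in $J$, with $\theta^-$ longer by exactly $K$, whose signatures satisfy
$$e^{\|v\|^2}-1\le\varepsilon^2,\qquad v=q_\Delta+q_+-q_- .$$
Choose distinct indices $j_a\in(n_1,n]$ with $k/j_a\to\theta_a^-$. Let $B^-$ be the $*$-product of the steps $B_{j_a}$. Let $B^+$ be the $*$-product of independent matrices $I-\theta_a^+uu^\top$. Finitely many independent uniform directions are asymptotically orthogonal. Hence, for every list signature $q$,
$$\mathsf P_q*B^\pm=\mathsf P_{q+q_\pm}+o(1).$$

Choose combinations $f,f'$ of list signatures that approximate $[q_\Delta]$ and $[v]$, respectively, within $\varepsilon e^{-\|q_+\|^2-\|q_-\|^2}$ in $|\cdot|_2$. Since $\tau_{q_+}[q_\Delta]=\tau_{q_-}[v]$, (17) gives
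$$\mathsf P_{q_\Delta}*B^+\approx\mathsf P_f*B^+\approx\mathsf P_{f'}*B^-\approx\mathsf P_0*B^- ,$$
with limiting $L^1$ errors at most $\varepsilon$, $2\varepsilon$ and $2\varepsilon$.

Let $B$ be the $*$-product of $B^+$ and all steps $B_j$, $n_1<j\le n$, that were not used in $B^-$. Applying these remaining steps to $\mathsf P_0*B^-$ gives $W_{n_1}$, by (15). The matrix $B$ has $n-n_1-K$ factors, each a rank-one contraction of $I$, which gives the rank bound. Starting from $\varepsilon/5$ completes the proof. ∎

### D. Decoupling the last rows

**Proposition 3.** *In the setting of Proposition 1, suppose $d=O(n)$. Put $k=k_{L-1}$ and $s=s_L$. For every $\varepsilon>0$, there are a fixed $K$ and a converter with $n-K$ output columns whose output, up to a positive scalar and a limiting error $\varepsilon$, is*
$$S\begin{pmatrix}H\quad0\\V\end{pmatrix}.$$
*Here $H$ and $V$ are independent. The matrix $H$ is $k\times k$, and $HH^\top\sim(I+\Delta)*W_n$ for a diffuse $\Delta$. Given an invariant traceless matrix $\Delta^\circ$, with $\|\Delta^\circ\|\to0$ and $\|\Delta^\circ\|_F^2=s$, the $p$ rows of $V$ are independent $\mathcal N(0,I+\Delta^\circ)$.*

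*Proof.* Apply Proposition 1 with $m=n$, and then apply $\mathcal T$ with two blocks of sizes $k$ and $n-k$. By Section V-B, the result is, up to $o(1)$, a mixture of the following laws. The top rows are $(H,0)$, where $H$ has density proportional to
$$|\det H|^{n-k}\exp\!\big(-\tfrac12\operatorname{tr}H(I+\Delta_1)^{-1}H^\top\big).$$
The other rows are independent $\mathcal N(0,I+\Delta_2)$. Formula (4) holds for this family, with $N_1=n$ and $N_2=p$, even when $\Delta_1$ and $\Delta_2$ vary separately.

We have $\|\Delta_j\|=O(n^{-1/2})$. With $\kappa=k/n$, (13) shows that $\|\Delta_1\|_F^2$, $\|\Delta_2^{11}\|_F^2$ and $\langle\Delta_1,\Delta_2^{11}\rangle$ all tend to $\kappa^2s$. Rescale the two column blocks so that both block traces of $\Delta_2$ tend to zero. We now cancel the cross term $\langle\Delta_1,\Delta_2^{11}\rangle$.

Choose $a,a'>0$ with $aa'=\kappa^2s$. For $K>a^2$, put $\theta=a/\sqrt K$ and $\vartheta=a'/\sqrt K$. Let $C_K$ be a uniform $k\times K$ frame, and let $P=C_KC_K^\top$. Multiply the data by the $n\times(n-K)$ matrix
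$$F=\begin{pmatrix}(I-\theta P)^{1/2}&0\\0&I_{n-k-K}\\\sqrt{\theta+\vartheta}\,C_K^\top&0\end{pmatrix}.$$
Then multiply the first $k$ columns by $(1-\vartheta K/k)^{1/2}$.

Suppose first that $K\to\infty$ and $K=o(\sqrt n)$. We have $F^\top F=I+\vartheta P$, and $F$ differs from the coordinate embedding by a matrix of rank at most $K$. Put $P^\circ=P-\frac KkI_k$ and $c_K=1-(\theta+\vartheta)K/k$. Up to $o(1)$ in trace norm, the two new covariance parameters are
$$c_K(I+\Delta_1-\theta P^\circ)\qquad\text{and}\qquad I+\Delta_2+\vartheta P^\circ,$$
where $\Delta_2$ is restricted to the retained coordinates.

For the comparison, divide the top rows by $\sqrt{c_K}$. The new pair of parameters is diffuse. Since $\langle\theta P^\circ,\Delta_j\rangle=O(\sqrt{K/n})$, its cross term tends to $\kappa^2s-aa'=0$. Its profile is therefore that of
$$(\Delta_1^\star,\ \Delta^\circ+a'\Delta^\bullet).$$
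The three matrices here are independent, invariant in their own dimensions, and of operator norm $O(n^{-1/2})$. The matrix $\Delta_1^\star$ has the limiting trace of $\Delta_1$ and squared Frobenius norm $\kappa^2s+a^2$. The matrix $\Delta^\bullet$ is $k\times k$ and traceless, with Frobenius norm one. By Lemma 6, passing to this independent pair costs $o(1)$.

Lemma 6 also shows that deleting $a'\Delta^\bullet$ costs $o(1)$ along any sequences with $a'\to0$ and $K\le\sqrt n$. So some fixed $a'$ makes this cost at most $\varepsilon/2$ in the limit, uniformly in such $K$.

Fix that $a'$. The earlier replacement costs $o(1)$ along every slowly diverging sequence $K$. Hence some fixed $K$ makes its limiting cost at most $\varepsilon/2$.

For this $K$, the matrix $\Delta=c_K(I+\Delta_1^\star)-I$ is diffuse, and $H^\top H\sim(I+\Delta)*W_n$. The law of $H$ is preserved by rotations on both sides, so $HH^\top$ has the same law. ∎

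### E. Proof of the upper bound in Theorem 1

Pass to a subsequence along which $d/n\to\gamma\in(0,\infty]$, and along which $m/n$ and $md/n^2$ converge in $[0,\infty]$. Fix $L$, and discard fewer than $2L$ samples so that $2L$ divides $n$.

**The case $\gamma=\infty$.** If $md/n^2\to\infty$, there is nothing to prove. Otherwise, Proposition 1 and Lemma 7(b) give error $\Psi(s_Lmd/2n^2)+o(1)$. Let $L\to\infty$, so that $s_L\to6$.

**The case $1\le\gamma<\infty$.** Apply Proposition 3. Draw $B$ from Proposition 2 with the same $K$, and with $\eta$ small enough that $n_1\ge m$.

There is an $(n-K)\times n_1$ frame $C_0$ whose first $k$ rows have Gram matrix $B$. To construct it, write $I-B=JJ^\top$, where $J$ has $n-K-n_1$ columns. Append the rows of $(I-J^\top J)^{1/2}$ and $n_1-k$ zero rows to $J$. The result is a frame, and we let $C_0$ span its orthogonal complement.

Multiply the data by $C_0C$, where $C$ is an independent uniform $n_1\times m$ frame. The matrix $(H,0)C_0$ has Gram matrix $HBH^\top$, which is within $\varepsilon+o(1)$ of $W_{n_1}$. So the top rows of the output are within $\varepsilon+o(1)$ of a standard Gaussian matrix.

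The law of $V$ is preserved by right rotations. Hence $VC_0C$ is independent of $(H,C_0,C)$, and Lemma 7(b) applies to it. Since $p=d-n+n/L$, the total error is at most
$$2\varepsilon+\Psi\!\left(\frac{s_L\,m\,(d-n+n/L)}{2n^2}\right)+o(1).$$
Let $\varepsilon\to0$ and $L\to\infty$.

**The case $0<\gamma<1$.** Use (11) with the single value $k_1=d$. By Section V-B, applying $\mathcal T$ gives $(H,0)$, where $HH^\top\sim(I+\Delta_1)*W_n$ and $\Delta_1$ is diffuse. There are no further rows. The preceding construction with $K=0$ has limiting error at most $\varepsilon$.

Together with Theorem 2, this proves Theorem 1. ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 1 by letting $m/n\to1$ slowly. Part 2 follows from Theorems 1 and 2, since $\sigma_n\asymp md/n^2$. The positive statement in part 3 follows from Proposition 1 with $L=2$ and Lemma 7(b), after discarding at most three samples. The negative statement follows from Theorem 2, since $\sigma_n\to\infty$. ∎

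## VI. Conclusions

We have determined the asymptotic error of converting heavy-tailed elliptical samples into Gaussian samples with the same unknown covariance. The fraction of the sample that can be converted with vanishing error drops from one to zero as $d/n$ crosses one. Guarantees that hold with probability tending to one continue to transfer as long as $d/n$ is bounded. At any fixed accuracy, the converter consists of one convex program followed by randomized linear algebra.

The result has several limits. It gives no rate for the $o(1)$ term and does not treat $d=o(n)$. It assumes a known center; for i.i.d. elliptical data, taking differences of pairs removes the center at the cost of half the sample. The lower bound concerns simulation of the entire sample, and its prior allows arbitrarily ill-conditioned covariances. A particular PCA loss or a structured covariance class may therefore cost less.
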